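# $\bar W_{st}$: An Unbiased Statistic for the Global Minimizer of Any Analytic Risk, and an Algorithm Based on It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known unbiased estimators of a risk minimizer with finite variance and finite cost rely on convexity and on a unique nondegenerate solution. We remove these assumptions for real-analytic losses, which include sigmoid networks with weight decay. For every data distribution, one black-box algorithm returns a random vector whose expectation is exactly a global minimizer. The output and the number of gradient evaluations have finite moments of all orders. The smoothness assumption is sharp: the result holds on a Denjoy–Carleman class if and only if the class is quasianalytic.

## 1 Introduction

Deep models are trained with stochastic gradients. Each gradient is unbiased, but the trained parameter is not, because a minimizer depends nonlinearly on the gradients. Chen [1] asked how a gradient method could give an unbiased estimate of the global minimum of the cost. The memory-type stratified statistic proposed there is unbiased for the current gradient, provided its coefficients are computed from unknown population means. This leaves open the question about the minimum itself. It matters because unbiased estimates with finite variance can be averaged over independent runs to any accuracy, with error bars from the central limit theorem.

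Existing answers are of two kinds. The first debiases empirical risk minimization [2, 3]. It is exact, but it assumes convexity and a unique nondegenerate solution. The second debiases SGD [4]. It assumes strong convexity and leaves a bias $\delta>0$, with cost and variance $O(\log(1/\delta))$.

Neither covers a deep model. There, global minimizers can be multiple, degenerate or non-isolated, and they can jump when the data distribution changes slightly. The impossibility theorem for nondifferentiable targets [5] suggests that exact unbiasedness is then out of reach.

This paper shows that it can be achieved, and determines how much smoothness is needed.

- **Existence (Theorem 3).** For every analytic risk, the mean of a statistic $\bar W_{st}$ is a global minimizer, and its output and cost have finite moments of all orders.
- **Efficiency (Theorem 3).** Using about $T$ draws, an exactly unbiased version converges at rate $T^{-1/2}$ for every distribution. If the Hessian at its target is nonsingular, it has the classical asymptotic covariance of empirical risk minimization.
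- **Sharpness (Theorem 4).** Existence extends to every quasianalytic Denjoy–Carleman class. It fails in every other such class, even for a strictly convex loss in one dimension.
- **Characterization (Theorem 5).** For data with finitely many values, we identify exactly the targets that can be estimated without bias, with finite variance and a finite $(1+\varepsilon)$-th moment of cost. They need not be continuous.

These are results about samples and gradient evaluations. Arithmetic is not counted, the constants may be enormous, and we do not claim a practical training method. The cost bounds are uniform over distributions. The variance is finite for each distribution, and Section 4 shows that it cannot also be bounded uniformly.

## 2 $\bar W_{st}$ statistics

The population has $C$ classes with known weights $w_j$, summing to one, and unknown laws. A *draw* $\xi=(\xi_1,\dots,\xi_C)$ contains one independent sample from each class, and its law is $P$. Ordinary sampling is the case $C=1$. The risk and the stratified gradient are
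$$J(W)=\sum_{j=1}^C w_j\,E\,\ell(W;\xi_j),\qquad \bar G_{st}(W;\xi)=\sum_{j=1}^C w_j\nabla\ell(W;\xi_j),$$
for $W\in Q=(-3,3)^d$. The gradient of one sample may be evaluated at several points.

Fix a nondecreasing log-convex sequence $(m_k)$ with $m_0=1$ and $\sup_k(m_{k+1}/m_k)^{1/(k+1)}<\infty$. We assume:

- **(A1)** $|\partial_W^\alpha\ell(W;x)|\le A^{|\alpha|+1}|\alpha|!\,m_{|\alpha|}$ for all $\alpha$, all $W\in Q$ and all samples $x$.
- **(A2)** $J$ has a global minimizer, and all its global minimizers lie in $(-1,1)^d$.

The bounds in (A1) define a Denjoy–Carleman class. It is *quasianalytic* if
$$\sum_{k\ge0}\frac{m_k}{(k+1)m_{k+1}}=\infty. \tag{1}$$
The main case is the analytic class $m_k\equiv1$.

For example, take a network with sigmoid, tanh or GELU units, softmax cross-entropy, bounded inputs and positive weight decay. Weight decay confines the minimizers to a known ball, which gives (A2) after rescaling. Cauchy's estimates on a compact set give (A1) with $m_k\equiv1$.

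Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. A sequence is *rapidly decreasing* if it is $O(n^{-s})$ for every $s$. *Coins* are the algorithm's own random variables, independent of the data.

Fix a smooth cutoff $\zeta$ supported in $Q$ and equal to 1 on $[-2,2]^d$. Regard
$$f_\xi=\zeta\,\bar G_{st}(\cdot\,;\xi),\qquad \theta=Ef_\xi=\zeta\nabla J$$
as periodic vector fields on $[-\pi,\pi]^d$. The first lemma turns the whole field $\theta$ into the mean of an observable random vector.

**Lemma 1.** There are a separable Hilbert space $\mathcal H$ of periodic vector fields, continuously embedded in every $C^s$, and a constant $B$, both depending only on $d,A,(m_k)$, with the following property. From one draw one can compute $X\in\mathcal H$ with $\|X\|\le B$ and $E[X\mid\xi]=f_\xi$. The evaluation points are chosen by coins, and their number has all moments.

*Proof.* By (A1), the Fourier coefficients of $f=f_\xi$ satisfy $|\hat f(\nu)|\le b(|\nu|_\infty)$ for a fixed positive, nonincreasing, rapidly decreasing $b$. Define $\mathcal H$ by
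$$\|g\|^2=\sum_\nu|\hat g(\nu)|^2/b(|\nu|_\infty).$$
Cauchy–Schwarz gives the embeddings.

Let $I_Nf$ be the trigonometric interpolant on the uniform grid of $(2N+1)^d$ points, and let $I_{-1}f=0$. By aliasing, each coefficient with $|\nu|_\infty\le N$ has error at most
$$t_N=\sum_{|\nu|_\infty>N}b(|\nu|_\infty)\le c\,b(N)^{3/4}.$$
Hence $\|I_Nf-f\|^2\le(2N+1)^dt_N^2/b(N)+t_N$, which is rapidly decreasing.

So $\|I_Nf-I_{N-1}f\|\le\delta_N$ for a fixed positive rapidly decreasing sequence. Put $B=\sum_N\delta_N$, choose $N$ with probability $\delta_N/B$, and set $X=B(I_Nf-I_{N-1}f)/\delta_N$. This takes at most $2C(2N+1)^d$ gradient evaluations. ∎

Sections 2.1 and 2.2 use only that $X$ lies in a separable Hilbert space, with $\|X\|\le B$ and $EX=\theta$. A *statistic* is a function of coins and of $\tau$ independent copies of $X$, where $\tau$ is determined by the coins and has all moments. By Lemma 1 and Minkowski's inequality, its number of gradient evaluations also has all moments.

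Let $\mathcal S$ be the set of smooth scalar or $\mathbb R^d$-valued functions on $\mathcal H$ whose derivatives of each order, including order zero, are bounded. It is closed under sums and under products with its scalar members. It contains cutoffs for balls, obtained as smooth functions of $\|\theta-z\|^2$.

### 2.1 Unbiased estimation of a smooth function of the mean

**Lemma 2.** For each $\phi\in\mathcal S$ there is a statistic with mean $\phi(\theta)$, each of whose moments is bounded uniformly over the law of $X$.

*Proof.* Let $\mathcal T^r_x$ be the Taylor polynomial of $\phi$ of degree $r$ at $x$. We will choose integers $r_0=0$ and $r_k\in\{r_{k-1},r_{k-1}+1\}$. Different levels $k$ use independent data.

Put $\Delta_0=\phi(X)$. For $k\ge1$, let $x$ be a mean of $2^{k-1}$ copies of $X$, and let $y,y_1,\dots,y_{r_k}$ be means of $2^k$ copies, all independent. Set
$$R=\mathcal T_y^{r_k}-\mathcal T_x^{r_{k-1}},\qquad \Delta_k=\sum_{i=0}^{r_k}\frac1{i!}D^iR(y)[y_1-y,\dots,y_i-y].$$
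Then $E[\Delta_k\mid x,y]=R(\theta)$, so $\sum_{l\le k}E\Delta_l=E\,\mathcal T_y^{r_k}(\theta)$.

Write $r=r_{k-1}$. Taylor's theorem gives
$$\|D^iR(y)\|\le\|D^{r+1}\phi\|_\infty\|y-x\|^{r+1-i}\qquad(i\le r_k).$$
By the Marcinkiewicz–Zygmund inequality, a mean of $2^k$ copies is within $c_qB2^{-k/2}$ of $\theta$ in $L^q$. Hölder's inequality therefore gives a nondecreasing function $c(\cdot)$, independent of $k$ and of the law, such that
$$\|\Delta_k\|_{r+1}\le c(r)2^{-k(r+1)/2},\qquad |E\,\mathcal T_y^{r_k}(\theta)-\phi(\theta)|\le c(r_k)2^{-k(r_k+1)/2}.$$

Let $r_k\to\infty$ so slowly that $c(r_k)\le2^{k/2}$ for large $k$. Then $\sum_kE\Delta_k=\phi(\theta)$. For each $q$ we have $\|\Delta_k\|_q\le2^{-kr_{k-1}/2}$ for large $k$, and each $\Delta_k$ is bounded.

Take independent Bernoulli coins $\beta_k$ with means $\pi_k=2^{-k\sqrt{r_k}}$. Compute $\Delta_k$ only when $\beta_k=1$, and output $Z=\sum_k\beta_k\Delta_k/\pi_k$. Then
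$$\|Z\|_q\le\sum_k\|\Delta_k\|_q/\pi_k<\infty,\qquad \|\tau\|_q\le\sum_k(r_k+2)2^k\pi_k^{1/q}<\infty,$$
uniformly over the law, and $EZ=\phi(\theta)$. ∎

### 2.2 Discussion on variance: gluing infinitely many statistics

Evaluating a term rarely lowers its cost but raises its variance. The next lemma escapes this trade-off wherever the term is switched off. It multiplies the term by many independent estimates of an envelope function. This leaves the mean unchanged, and where the envelope vanishes it reduces the moments exponentially at linear cost.

**Lemma 3.** Let $\phi_n,e_n\in\mathcal S$ for $n\ge1$, where $e_n$ is scalar and equals 1 wherever $\phi_n\ne0$. There is a statistic $Z=\sum_nZ_n$ with two properties.

1. Each $Z_n$ has mean $\phi_n(\theta)$ and moments bounded uniformly over the law.
2. If $e_n(\theta)=0$ for all but finitely many $n$, the series converges in every $L^q$. In particular, $EZ=\sum_n\phi_n(\theta)$.

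*Proof.* Let $U_n$ be the statistic of Lemma 2 for $\phi_n$. Averaging enough copies of the statistic for $e_n$ gives an unbiased $Y_n$ with $\|Y_n-e_n(\theta)\|_n\le1/2$ for every law. Using independent copies, put
$$V_n=U_n\,Y_{n,1}\cdots Y_{n,M}.$$
Its mean is $\phi_n(\theta)e_n(\theta)^M=\phi_n(\theta)$.

There is $a_n\ge1$, independent of $M$ and of the law, such that the number $\tau_n$ of draws used by $V_n$ satisfies $\|\tau_n\|_n\le a_nM$, and
$$\|V_n\|_n\le a_n2^{-M}\quad\text{whenever }e_n(\theta)=0.$$

Set $\pi_n=(2^na_nM)^{-n}$. Since $1/\pi_n$ is polynomial in $M$, we can choose $M=M_n$ with $a_n2^{-M}/\pi_n\le2^{-n}$. Take independent Bernoulli coins $\beta_n$ with means $\pi_n$, and let $Z_n=\beta_nV_n/\pi_n$. Property 1 follows from independence.

We have $\|\beta_n\tau_n\|_n\le2^{-n}$, so $\tau=\sum_n\beta_n\tau_n$ has all moments. Finally, $\|Z_n\|_q\le2^{-n}$ whenever $n\ge q$ and $e_n(\theta)=0$. This proves property 2. ∎

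**Theorem 1.** Let $F_1,F_2,\dots\subset\mathcal H$ be closed, and let $\psi_1,\psi_2,\dots\in\mathcal S$. For $\theta\in\bigcup_iF_i$, let $i(\theta)$ be the first index with $\theta\in F_i$. There is a statistic $\bar W_{st}$ such that, for every law with $\theta\in\bigcup_iF_i$, all moments of $\bar W_{st}$ are finite and
$$E\,\bar W_{st}=\psi_{i(\theta)}(\theta).$$

*Proof.* Fix $i$ and consider the open set $O_i=\mathcal H\setminus\bigcup_{l<i}F_l$. Cover it by countably many balls $B(z_k,s_k)$ with $B(z_k,5s_k)\subset O_i$. For $a=1,2,3$, let $\eta_{k,a}\in\mathcal S$ equal 1 on $B(z_k,as_k)$ and 0 outside $B(z_k,(a+1)s_k)$. Define
$$\rho_{i,k}=\eta_{k,2}\prod_{l<k}(1-\eta_{l,2}),\qquad e_{i,k}=\eta_{k,3}\prod_{l<k}(1-\eta_{l,1}).$$
These functions have the following properties.

- $e_{i,k}=1$ wherever $\rho_{i,k}\neq0$.
- Both are supported in a closed ball contained in $O_i$.
- On $B(z_l,s_l)$, both vanish for $k>l$, and $\sum_{k\le l}\rho_{i,k}=1$.

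Put $\psi_0=0$ and $\phi_{i,k}=(\psi_i-\psi_{i-1})\rho_{i,k}$. Enumerate the pairs $(i,k)$ by $n$, and let $\bar W_{st}$ be the statistic of Lemma 3.

The point $\theta$ lies in $O_i$ exactly when $i\le i(\theta)$. So only finitely many $e_{i,k}(\theta)$ are nonzero, and
$$\sum_{i,k}\phi_{i,k}(\theta)=\sum_{i\le i(\theta)}(\psi_i-\psi_{i-1})(\theta)=\psi_{i(\theta)}(\theta).\qquad∎$$

The same argument applies to derivatives. For $i\le i(\theta)$, the sum $\sum_k\rho_{i,k}$ is a finite sum equal to 1 near $\theta$. For $i>i(\theta)$, each $\rho_{i,k}$ vanishes near $\theta$. Therefore
$$\sum_nD\phi_n(\theta)=D\psi_{i(\theta)}(\theta). \tag{2}$$

**Corollary 1.** Every semialgebraic function $\Psi$ of the mean of a random vector $X\in\mathbb R^s$ with $\|X\|\le B$ has an unbiased statistic whose moments are all finite for every law.

*Proof.* The space $\mathbb R^s$ is a finite union of smooth submanifolds on each of which $\Psi$ is smooth [6]. Each submanifold is a countable union of compact sets. On each of these sets, $\Psi$ agrees with a compactly supported smooth function on $\mathbb R^s$. Apply Theorem 1. ∎

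The corollary covers the maximum of several means, including at ties, and solutions of degenerate linear programs. It also covers a global minimizer of a ReLU network with squared loss and weight decay, when the data range over a known finite set with unknown probabilities.

### 2.3 Design effect of $\bar W_{st}$

The coins add variance, but sharing data between runs removes it to first order. Take a pool of $T\ge2$ draws $\xi^1,\dots,\xi^T$, and make $\lceil T\log T\rceil$ runs of $\bar W_{st}$ with independent coins. A run with $\tau\le T$ reads the pool in its own uniformly random order. A run with $\tau>T$ uses fresh draws. Let $\bar W^{(T)}$ be the average of the runs.

**Theorem 2.** Let $X$ be as in Lemma 1, let $\theta\in\bigcup_iF_i$, and write $\psi=\psi_{i(\theta)}$. Then $E\bar W^{(T)}=\psi(\theta)$, the expected number of draws is $T+o(1)$, and
$$\bar W^{(T)}-\psi(\theta)=\frac1T\sum_{l=1}^TD\psi(\theta)(f_{\xi^l}-\theta)+o(T^{-1/2})\quad\text{in }L^2.$$

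*Proof.* Each run has the law of $\bar W_{st}$, which gives the mean. The expected number of fresh draws is $\lceil T\log T\rceil E[\tau;\tau>T]=o(1)$. Given the pool, the runs are independent and identically distributed. So $\bar W^{(T)}$ is within $O((T\log T)^{-1/2})$ in $L^2$ of its conditional mean.

Let $Z$ be any square-integrable function of the coins and draws of one run. Integrating $Z\mathbf 1\{\tau=t\}$ over the coins gives a function $z_t$ of $t$ draws. By Cauchy–Schwarz,
$$\|z_t\|_2\le\Pr(\tau=t)^{1/2}\|Z\|_2. \tag{3}$$
Put $h_t(x)=\sum_{l\le t}\big(E[z_t\mid\xi^l=x]-Ez_t\big)$. Orthogonality gives $\|h_t\|_2\le\sqrt t\,\|z_t\|_2$. Since $\Pr(\tau=t)$ is rapidly decreasing, $Z\mapsto h(Z)=\sum_th_t$ is a bounded linear map into $L^2(P)$.

Take $Z=\bar W_{st}$. The centered conditional mean given the pool is $\sum_{t\le T}(U_{T,t}-Ez_t)$, where $U_{T,t}$ is the U-statistic with kernel $z_t$. Hoeffding [7] proved that
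$$\sqrt T\,\|U_{T,t}-Ez_t\|_2\le\sqrt t\,\|z_t\|_2,$$
and that $U_{T,t}-Ez_t=T^{-1}\sum_lh_t(\xi^l)+o(T^{-1/2})$ in $L^2$ for fixed $t$. Dominated convergence in $t$ gives the claimed expansion, with summands $h(\bar W_{st})(\xi^l)$.

It remains to identify $h(\bar W_{st})$. Take $Z=Z_n$ from Lemma 3. For a bounded centered function $s$, let $dP_\epsilon=(1+\epsilon s)\,dP$. Property 1 holds for every law of $X$, so
$$\phi_n(\theta+\epsilon E[s(\xi)f_\xi])=\sum_tE_\epsilon z_t.$$
For small $\epsilon$, the derivative of the $t$-th term is at most $2t\|s\|_\infty E_\epsilon|z_t|$ in norm. By (3) and property 1, this has a summable bound independent of $\epsilon$. Differentiating at 0 gives
$$E[s\,h(Z_n)]=D\phi_n(\theta)E[sf_\xi].$$
Since $s$ is arbitrary and $h(Z_n)$ is centered, $h(Z_n)=D\phi_n(\theta)(f_\xi-\theta)$. Sum over $n$, using the continuity of $h$, property 2 and (2). ∎

## 3 UGM algorithm based on $\bar W_{st}$

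To apply Theorem 1, we need countably many smooth maps of $\theta$ such that, for every risk, one of them gives a global minimizer. At a degenerate minimizer the equation $\nabla J=0$ does not define a smooth map. The next lemma supplies other equations that do. Its proof adapts a desingularization argument of Wilkie [9].

We use two standard facts [8]. Functions that locally satisfy bounds of the form (A1) are closed under sums, products, differentiation, composition and the implicit function theorem. Under (1), such a function vanishes near any point at which its Taylor series is zero.

**Lemma 4.** Assume (A1), (A2) and (1). Let $\mathcal R$ be the ring of polynomials with rational coefficients in $W_1,\dots,W_d$ and the derivatives $\partial^\alpha J(W)$, $|\alpha|\ge1$. There are a global minimizer $W^0$ and $g_1,\dots,g_d\in\mathcal R$ that vanish at $W^0$ and have linearly independent gradients there.

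*Proof.* Let $r\ge0$ be the largest number for which some $g_1,\dots,g_r\in\mathcal R$ vanish with independent gradients at some global minimizer $W^0$. Suppose that $r<d$.

Permute the coordinates so that $\delta=\det(\partial_ig_l)_{i,l\le r}$ is nonzero at $W^0$, with $\delta=1$ if $r=0$. Near $W^0$, the common zero set is a graph $\gamma(t)=(u(t),t)$ on which $\delta\ne0$. Here $t=(t_{r+1},\dots,t_d)$ and $\gamma(t^0)=W^0$.

For $g\in\mathcal R$ and $i>r$, let
$$\mathcal D_ig=\det\frac{\partial(g_1,\dots,g_r,g)}{\partial(W_1,\dots,W_r,W_i)}\in\mathcal R.$$
Add $\partial u_l/\partial t_i$ times column $l$ to the last column, for each $l\le r$. This shows that
$$(\mathcal D_ig)\circ\gamma=(\delta\circ\gamma)\,\partial_{t_i}(g\circ\gamma). \tag{4}$$

Let $\mathcal I=\{g\in\mathcal R:g(W^0)=0\}$. By the maximality of $r$, each $\mathcal D_i$ maps $\mathcal I$ into itself. If $g\circ\gamma$ vanishes to order $k$ at $t^0$ for every $g\in\mathcal I$, then (4) shows that it vanishes to order $k+1$. Hence $g\circ\gamma$ has zero Taylor series, and it vanishes near $t^0$.

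Every $\partial_iJ$ belongs to $\mathcal I$. So $J\circ\gamma$ is constant near $t^0$, and each nearby $\gamma(t)$ is a global minimizer. Choose such a $t$ with rational coordinates. The $d$ functions $g_1,\dots,g_r$ and $W_i-t_i$, $i>r$, vanish at $\gamma(t)$ with independent gradients. This contradicts the maximality of $r$. ∎

**The candidates.** For any $\theta\in\mathcal H$, define
$$J_\theta(W)=\int_0^1\langle\theta(tW),W\rangle\,dt.$$
When $\theta=\zeta\nabla J$, this equals $J-J(0)$ on $[-2,2]^d$.

A *system* $g(\theta,W)$ is a $d$-tuple of rational polynomials in $W$ and the $\partial^\alpha J_\theta(W)$, $|\alpha|\ge1$. There are countably many systems, one of which is the *gradient system* $\nabla J_\theta(W)$. Since $\mathcal H$ embeds in every $C^s$, each system is smooth in $(\theta,W)$, with derivatives bounded on bounded sets.

Let $N_g$ be the set of $(\theta_0,W^0)\in\mathcal H\times(-1,1)^d$ at which $g=0$ and $\partial_Wg$ is invertible. At such a point, the implicit function theorem gives a neighborhood $B(\theta_0,3s)\times O$, with $O\subset(-1,1)^d$, in which the zeros of $g$ form the graph of a smooth map $\psi$.

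For small $s$, the matrix $(\partial_Wg)^{-1}$ is bounded on this graph. Repeatedly differentiating $D\psi=-(\partial_Wg)^{-1}\partial_\theta g$ then bounds every derivative of $\psi$ on the same ball. Multiplying by a cutoff gives a member of $\mathcal S$ that agrees with $\psi$ on $B(\theta_0,2s)$.

By separability, countably many of the sets $B(\theta_0,s)\times O$ cover $N_g$. List the corresponding maps, over all systems, as $\psi_1,\psi_2,\dots$. Let $F_i$ consist of those $\theta$ in the closed ball $\bar B(\theta_0,s)$ of $\psi_i$ for which both conditions below hold:

- $\psi_i(\theta)$ minimizes $J_\theta$ on $[-1,1]^d$.
- If $\psi_i$ does not come from the gradient system, then $\nabla^2J_\theta(\psi_i(\theta))$ is singular.

Each $F_i$ is closed. The list does not depend on the loss or on the data distribution.

> **Algorithm 1: Unbiased Global Minimizer (UGM)**
>
> **Parameters:** pool size $T$, and the statistic $\bar W_{st}$ of Theorem 1 for the list $(\psi_i,F_i)$.
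>
> 1. Take a pool of $T$ draws.
> 2. Repeat $\lceil T\log T\rceil$ times:
>    - Toss the coins of $\bar W_{st}$, which determine $\tau$.
>    - If $\tau\le T$, sample $\tau$ draws from the pool without replacement. Otherwise take $\tau$ fresh draws.
>    - Convert each draw into a copy of $X$ by Lemma 1, and compute $\bar W_{st}$.
> 3. Return the average $\bar W^{(T)}$.

**Theorem 3.** Assume (1). For every loss and all class laws satisfying (A1) and (A2), the following hold.

1. $W^*=E\,\bar W_{st}$ is a global minimizer of $J$, and $\bar W_{st}$ has finite moments of all orders.
2. Each moment of the number of gradient evaluations used by $\bar W_{st}$ is bounded independently of the loss and the laws.
3. UGM has mean exactly $W^*$ for every $T\ge2$. In expectation it uses $T+o(1)$ draws and $O(T\log T)$ gradient evaluations.
4. For some matrix $\Gamma$, we have $\sqrt T(\bar W^{(T)}-W^*)\Rightarrow N(0,\Gamma)$ and $T\,\mathrm{Cov}(\bar W^{(T)})\to\Gamma$. If $H=\nabla^2J(W^*)$ is nonsingular, then
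$$\Gamma=H^{-1}\Big(\sum_{j=1}^Cw_j^2\,\mathrm{Cov}\big(\nabla\ell(W^*;\xi_j)\big)\Big)H^{-1}.$$

*Proof.* We first check that $\theta=\zeta\nabla J$ belongs to some $F_i$. If some global minimizer has a nonsingular Hessian, a candidate from the gradient system covers it. Otherwise all global minimizers have singular Hessians, and a candidate covers the minimizer given by Lemma 4.

By Theorem 1, $\bar W_{st}$ has all moments and has mean $W^*=\psi_{i(\theta)}(\theta)$. This point minimizes $J$ on $[-1,1]^d$, so it is a global minimizer by (A2). This proves part 1. Part 2 holds because the coins determine the cost. Part 3 and both limits in part 4 follow from Theorem 2 and the central limit theorem.

If $H$ is nonsingular, the definition of $F_i$ forces $\psi=\psi_{i(\theta)}$ to come from the gradient system. Then $\nabla J_{\theta'}(\psi(\theta'))=0$ for $\theta'$ near $\theta$. Differentiating in the direction $f_\xi-\theta$ gives
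$$D\psi(\theta)(f_\xi-\theta)=-H^{-1}\bar G_{st}(W^*;\xi).$$
The classes are sampled independently, so this vector has the stated covariance. ∎

The matrix in part 4 is the classical sandwich covariance of stratified empirical risk minimization, and it contains only within-class variance. At a nondegenerate target, exact unbiasedness therefore costs no extra samples to first order, even when other global minimizers exist.

## 4 Sharpness results

In this section $C=1$ and the data take finitely many values. Algorithms are unrestricted: they may know the loss, see each sample, and choose the number $\tau$ of draws adaptively. Their output is $Z$.

When $\tau$ is almost surely finite, the expectation of a nonnegative function of $(Z,\tau)$ is a sum over finite data strings. Each term is a nonnegative multiple of a monomial in the probabilities. The expectation is therefore lower semicontinuous in the law.

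### 4.1 Results on classes that are not quasianalytic

**Theorem 4.** Suppose (1) fails. There is a strictly convex loss with $d=1$ and two-valued data, satisfying (A1) and (A2) for every law, with the following property. No algorithm is unbiased for the minimizer with $EZ^2<\infty$ and $E\tau<\infty$ for every law.

*Proof.* We use [10, Theorem 1.3.5]. Given positive $a_0\ge a_1\ge\cdots$ with finite sum $a$, there is a smooth probability density $v$ supported in $[0,a]$ with $|v^{(k)}|\le2^k/(a_0\cdots a_k)$.

Apply this with $a_k=\min\{t,\,m_k/((k+1)m_{k+1})\}$. The sum tends to 0 as $t\to0$. For fixed $t$, the truncation changes only finitely many terms. After translating and multiplying by a small constant, every interval therefore supports a nonzero smooth $v\ge0$ with
$$|v^{(k)}|\le2^k(k+1)!\,m_{k+1}\quad\text{for all }k.$$

Fix a Cantor set $K\subset[-1/4,1/4]$. Enumerate the closed rational intervals that miss $K$, and place such a function $v_n$ in the $n$-th one. Define $\Phi$ by
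$$\Phi''=\sum_{n\ge1}2^{-n}v_n,\qquad \Phi(0)=\Phi'(0)=0.$$
Then $\Phi''=0$ on $K$. Since $K$ is nowhere dense, $\Phi'$ is strictly increasing.

Let $\ell(W;\xi)=\Phi(W)-\xi W$, with $\xi\in\{\Phi'(-1/2),\Phi'(1/2)\}$. Assumptions (A1) and (A2) hold. For $w\in K$, let $P_w$ be the law with mean $\Phi'(w)$. Its unique minimizer is $w$.

Suppose that an algorithm as in the statement exists. The closed sets $\{w\in K:E_w[Z^2+\tau]\le R\}$, $R\in\mathbb N$, cover $K$. By Baire's theorem, one of them contains a nonempty relatively open set $K'$.

For $w,w'\in K'$, let $p,p'$ be the densities of the stopped transcript, including the coins. Wald's identity gives
$$\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')=E_w\tau\cdot\mathrm{KL}(P_w\|P_{w'})\le cR\,|\Phi'(w)-\Phi'(w')|^2.$$
The last step uses that both probabilities stay bounded away from zero for $w\in K$. By Cauchy–Schwarz,
$$|w-w'|=\Big|\int Z(\sqrt p+\sqrt{p'})(\sqrt p-\sqrt{p'})\Big|\le2\sqrt c\,R\,|\Phi'(w)-\Phi'(w')|. \tag{5}$$
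The set $K'$ has no isolated points, so we can let $w'\to w$ within it. Since $\Phi''(w)=0$, the right side is $o(|w-w'|)$. This is a contradiction. ∎

Together, Theorems 3 and 4 show that (1) is necessary and sufficient.

Inequality (5) also applies to $\Phi(W)=W^4/4$ at $w=0$. Even for this analytic loss, no unbiased algorithm has both variance and expected cost bounded uniformly over the law.

### 4.2 Results on arbitrary functions of a mean

The piecewise structure in Theorem 1 is also necessary. Let $\Theta\subset\mathbb R^s$ be the open simplex of laws on $s+1$ points. A law $\theta$ is the mean of an indicator vector $X$.

**Theorem 5.** For any $\Psi:\Theta\to\mathbb R$, the following are equivalent.

(a) For some $\varepsilon>0$, an algorithm satisfies $E_\theta Z=\Psi(\theta)$ and $E_\theta[Z^2+\tau^{1+\varepsilon}]<\infty$ for every $\theta$.

(b) For some $\alpha\in(0,1]$, $\Theta$ is a countable union of compact sets, on each of which $\Psi$ agrees with a compactly supported function whose gradient is $\alpha$-Hölder.

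*Proof.* **(b) implies (a).** Let $\phi$ be compactly supported with an $\alpha$-Hölder gradient. Use the construction of Lemma 2 with $r_k=1$ for $k\ge1$. It gives $\|\Delta_k\|_2\le c2^{-k(1+\alpha)/2}$.

Take $\pi_k=2^{-k(1+\alpha/2)}$ and $\varepsilon=\alpha/4$. Uniformly over the law,
$$\mathrm{Var}\,Z\le\sum_k\|\Delta_k\|_2^2/\pi_k<\infty,\qquad \|\tau\|_{1+\varepsilon}\le3\sum_k2^k\pi_k^{1/(1+\varepsilon)}<\infty.$$
Now repeat the proofs of Lemma 3 and Theorem 1, measuring outputs in $L^2$ and costs in $L^{1+\varepsilon}$, with $\pi_n=(2^na_nM)^{-2}$.

**(a) implies (b).** For $R\in\mathbb N$, let $F$ be the set of laws with all probabilities at least $1/R$ and $E_\theta[Z^2+\tau^{1+\varepsilon}]\le R$. These sets are compact and cover $\Theta$. Fix one of them.

Put $I_0=[0,1]$ and $I_k=(2^{k-1},2^k]$ for $k\ge1$. Then $\Psi=\sum_k\Psi_k$, where $\Psi_k(\theta)=E_\theta[Z;\tau\in I_k]$ is a polynomial. For $\theta\in F$ and complex $z$ with $|z-\theta|\le3\cdot2^{-k/2}$,
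$$\Psi_k(z)=E_\theta[Z\Lambda;\tau\in I_k],\qquad \Lambda=\prod_{l\le2^k}\frac{z(\xi^l)}{\theta(\xi^l)}.$$
Each factor has mean 1 and is within $c2^{-k/2}$ of 1. For even $q$, it follows that $E|\Lambda|^q\le(1+c_q2^{-k})^{2^k}\le e^{c_q}$.

Let $\alpha=\min(\varepsilon,1)/2$ and take $q$ large. Hölder's and Markov's inequalities give
$$|\Psi_k(z)|\le c\,\Pr\nolimits_\theta(\tau\in I_k)^{1/2-1/q}\le c'2^{-k(1+\alpha)/2}.$$

Choose a smooth cutoff $\kappa_k$ equal to 1 on $F$, supported within distance $2\cdot2^{-k/2}$ of $F$, and with derivatives of order $i\le2$ bounded by $c2^{ik/2}$. Cauchy's estimates give
$$\|D^i(\kappa_k\Psi_k)\|_\infty\le c2^{k(i-1-\alpha)/2}\qquad(i=0,1,2).$$
So $\sum_k\kappa_k\Psi_k$ is a compactly supported $C^1$ function that equals $\Psi$ on $F$. Over a distance $h$, its gradient changes by at most
$$c\sum_k\min\{2^{-k\alpha/2},\,h2^{k(1-\alpha)/2}\}=O(h^\alpha).\qquad∎$$

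We do not characterize the endpoint $\varepsilon=0$ for an arbitrary $\Psi$. Theorems 3 and 4 do settle that endpoint for minimizers over Denjoy–Carleman classes.

## 5 Related work

Chen's statistic [1] uses the recursion $G^k=pG^{k-1}+qg$. It is unbiased for the gradient when $p/(1-q)$ equals the ratio of two successive population means. We keep its stratified draws and take up its question about the global minimum. Our algorithm is not a momentum method, and we do not claim that any momentum coefficient achieves the same result.

The randomized sum $\sum_k\beta_k\Delta_k/\pi_k$ follows McLeish [11] and Rhee and Glynn [12]. Lemma 2 combines it with Taylor expansion on split samples, as used by Koltchinskii and Li [13]. Vihola [14] showed that multilevel debiasing can be asymptotically free. Debiasing of this kind needs level differences that decay quickly, which is what fails at ties and degenerate minimizers.

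The closest result is Theorem 3 of Blanchet, Glynn and Pei [3], which develops [2]. It gives an unbiased solution with finite variance and finite expected cost for convex programs with a unique regular solution. It allows constraints and needs only two derivatives. Theorem 3 here needs more smoothness but no convexity, uniqueness or nondegeneracy. Theorem 4 shows that the extra smoothness is necessary once nondegeneracy is dropped.

The estimator of Asi et al. [4] is computationally efficient, dimension-free and uniform over strongly convex problems. Ours has none of these properties, but it has zero bias and applies to nonconvex problems.

Hirano and Porter [5] rule out locally asymptotically unbiased estimation of nondifferentiable targets. Bernoulli factories [15, 16] have bounded outputs, which forces the target to be continuous. Our statistic is consistent with both, because its moments need not be locally bounded in the law.

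This pointwise viewpoint is that of Hodges' estimator and of the testing theorems of Cover [17] and Dembo and Peres [18]. Countable unions of closed sets are also central in [18]. Simons [19] observed that sequential unbiased estimators can violate the Cramér–Rao bound at individual parameter values. The maximal-rank argument of Lemma 4 is Wilkie's [9]. To our knowledge, the gluing in Lemma 3 and the resulting theorems on unbiased estimation are new.
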